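\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsthm,amsmath,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[nameinlink,capitalise,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\smin}{s_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\title{Gram Geometry and Linear-Depth Circuits\\ for Matrix Product Unitaries}
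\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix product unitary is a unitary operator on a chain of $N$ sites, written as a product of local tensors with bond dimension $D$. The tensors need not be unitary, so this description does not supply a quantum circuit. The best general depth bound known to us is a power of $N$ whose exponent grows with $D$ and with the inverse of the smallest operator Schmidt coefficient. We show that every matrix product unitary on qubits is implemented to error $\eps$ by a nearest-neighbor circuit of depth $O(ND^3\log(1/\eps))$, with $O(\log(2D))$ ancillas per site and no measurements. The dependence on $N$ is optimal. The proof whitens each bond by a Gram matrix of bounded leverage. In these coordinates every segment of the chain has norm $O(D)$, even when the product of the tensor norms is exponential, and the unitary is read off from a well-conditioned linear system. The same construction block-encodes every matrix product operator with normalization at most $25$ times its operator norm. At bounded bond dimension, we also obtain exact circuits of polynomial depth for all matrix product unitaries.
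\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix product unitaries describe symmetries and evolutions of quantum chains that preserve the entanglement area law~\citep{Cirac2017,Sahinoglu2018,Styliaris2025a}. For $N$ sites of dimension $d$, let the tensor $A_k$ act on site $k$ and on an auxiliary bond of dimension at most $D$. With one-dimensional bonds at the two ends, the product
\begin{align}
M=A_NA_{N-1}\cdots A_1
\label{eq:mpo}
\end{align}
is a matrix product operator (MPO). It is a matrix product unitary (MPU) when $M$ is unitary. Every matrix product \emph{state} has a circuit of size $N\poly(d,D)$~\citep{Schon2005}. We ask whether every MPU has a circuit of size polynomial in $N$, $d$ and $D$.

\citet{Styliaris2025b} obtain polynomial depth for a class of MPUs with a repeated bulk tensor. For site-dependent tensors and fixed $d$, their depth bound is
\begin{align}
O\bigl(N^{\beta}\poly(D)\bigr),
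\qquad
\beta\le1+\log_2\bigl(\sqrt D/\smin\bigr).
\label{eq:previous}
\end{align}
Here $\smin$ is the smallest nonzero Schmidt coefficient of $d^{-N/2}M$ over all cuts of the chain. This bound is superpolynomial as soon as $D$ grows or $\smin$ tends to zero. It therefore leaves the question open even for $D=2$, where $\smin$ can be exponentially small.

Applying the tensors one at a time, with postselection, normalizes $M$ by the right side of
\begin{align}
\|M\|\le\prod_{k=1}^N\|A_k\|.
\label{eq:separated}
\end{align}
This product ignores cancellation between tensors and depends on the coordinates chosen on the bonds. \citet{Mohammadigohari2026} studies both defects for multitask predictors. He measures the composed map directly, and shows that the square root of a Gram matrix gives intermediate coordinates in which a two-factor bound loses nothing. We apply that change of coordinates at all bonds of a chain. The product in \eqref{eq:separated} can remain exponential, but a suitable choice of Gram matrices gives, whenever $\|M\|\le1$,
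\begin{align*}
\|A_kA_{k-1}\cdots A_{j+1}\|\le D
\qquad\text{for all }0\le j<k\le N.
\end{align*}
These composed segments are the blocks of the inverse of the linear system $f_k=A_kf_{k-1}$. Inverting that system on a quantum computer has a cost governed by their norms. Our main result, \Cref{thm:main}, is a nearest-neighbor circuit for every MPU with error $\eps$ and depth
\begin{align*}
O\bigl(Nd^2D^3\log(1/\eps)\bigr).
\end{align*}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.35em,itemsep=.18em,topsep=.2em]
\item \textbf{Geometry of composed segments.}
Every MPO of norm at most one has bond coordinates that bound all segments simultaneously. For an MPU, convex programs over $D\times D$ matrices find such coordinates.
\item \textbf{Linear-depth circuits.}
Every MPU has a circuit of depth linear in $N$ and polynomial in $D$, with no dependence on its Schmidt coefficients. Every MPO has a block encoding of the same depth whose normalization is optimal up to a constant.
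\item \textbf{Exact circuits.}
Every MPU is implemented without error in depth $N^{\log_2(2D-1)}\poly(d,D)$ for $D\ge2$.
\end{itemize}

The model is fixed in \Cref{sec:notation,sec:setting}. \Cref{sec:geometry} treats bond coordinates and \Cref{sec:circuits} treats circuits. The appendices contain all proofs.

\section{Related work}\label{sec:related}

\paragraph{Circuits for matrix product unitaries.}
A single tensor that generates unitaries on periodic chains of every length defines a quantum cellular automaton~\citep{Cirac2017,Sahinoglu2018}. Other boundary conditions allow long-range entanglement~\citep{Styliaris2025a}. The sequential preparation of states does not carry over: one pass of an ancilla that decouples at the end cannot implement an entangling unitary~\citep{Lamata2008}. The closest work is \citet{Styliaris2025b}. They turn segments into isometries by attaching square roots of Gram matrices to the open bonds, and merge these isometries along a binary tree by amplitude amplification. \Cref{thm:exact} uses their merging scheme with a new choice of Gram matrices. \Cref{thm:main} avoids the recursion, which is the source of the growing exponent in \eqref{eq:previous}. For general MPOs, \citet{Nibbi2024} dilate each tensor separately, so the normalizations of the tensors multiply.

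\paragraph{Coordinate changes and Gram matrices.}
For maps $K$ and $G$ that pass through a finite-dimensional space, \citet[Theorem~1]{Mohammadigohari2026} proves that the trace norm $\|KG\|_*$ is the infimum of $\|KR^{-1}\|\,\|RG\|_*$ over invertible $R$. For injective $K$ it is attained at $R=(K^*K)^{1/2}$. That paper also uses bounded leverage to control a whole feature span with one Gram matrix, and gives cancelling layers whose norms have an exponential product. These ideas are our starting point. Obtaining bounded leverage by maximizing a determinant is due to \citet{Kiefer1960}; \citet{Briet2015} use the related John ellipsoid to rescale semidefinite factorizations. Our computation of the Gram matrices is the damped Newton method for an analytic center~\citep{Nesterov1994}.

\paragraph{Iterated products and quantum linear systems.}
Quantum matrix inversion~\citep{Harrow2009} was applied to linear recurrences by \citet{Berry2014}. \citet{Fefferman2021} relate it to iterated matrix products under the promise that all partial products are bounded. Our coordinate theorem shows that an MPO can always be made to satisfy such a promise. We perform the inversion by singular value transformation~\citep{Gilyen2019}, remove postselection by oblivious amplitude amplification~\citep{BCCKS2014}, and keep the circuit local with a moving clock in the manner of \citet{Feynman1985}.

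\section{Notation}\label{sec:notation}

All spaces are finite dimensional. An unmarked norm is the operator norm, or the Euclidean norm of a vector, and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. The adjoint of $B$ is $B^*$, and $e_\alpha$ is a standard basis vector. A density matrix is a positive-semidefinite matrix of trace one. For an odd polynomial $p(x)=\sum_ia_ix^{2i+1}$, put $p[B]=\sum_ia_iB(B^*B)^i$. Thus $p[B]$ applies $p$ to the singular values of $B$ and keeps its singular vectors. Constants in $O(\cdot)$ are absolute in all our results.

\section{Setting and composed segments}\label{sec:setting}

Fix $N,d\ge2$ and let $\cH=(\C^d)^{\otimes N}$. The bond spaces are $\cB_k=\C^{D_k}$, with $D_0=D_N=1$ and $D_k\le D$. A tensor is a linear map
$A_k:\cB_{k-1}\otimes\C^d\to\cB_k\otimes\C^d$. It acts on site $k$ and as the identity on all other sites. For $0\le j<k\le N$, define the segment
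\begin{align*}
S_{kj}=A_k\cdots A_{j+1},
\qquad S_{kk}=I,
\qquad M=S_{N0}.
\end{align*}
An MPO with a periodic or other boundary matrix has this form with bond dimension $D^2$, by carrying the boundary index along the chain.

At a cut $0<k<N$, write $S_{k0}=\sum_\alpha e_\alpha\otimes X_\alpha$ and $S_{Nk}=\sum_\alpha e_\alpha^*\otimes Y_\alpha$. The $X_\alpha$ act on the first $k$ sites, the $Y_\alpha$ act on the rest, and $M=\sum_\alpha X_\alpha\otimes Y_\alpha$. The representation is \emph{minimal} if both families are linearly independent at every cut. A linear dependence identifies a direction in $\cB_k$ that can be projected out without changing $M$. Hence every nonzero MPO has a minimal representation with no larger bonds.

A \emph{circuit} acts on a line of qubits, with arbitrary gates on one qubit or two adjacent qubits. The line is divided into cells $0,\ldots,N$ of $O(\log(dD))$ qubits each. Cell $k\ge1$ stores site $k$, and the remaining qubits are ancillas. Let $J\psi=\psi\otimes\ket{0\cdots0}$ append the ancillas. A circuit $V$ \emph{implements} a unitary $U$ with error $\eps$ if
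\begin{align*}
\|VJ-JU\|\le\eps.
\end{align*}
This requirement covers every input state and includes the return of the ancillas to zero.

\section{Geometry of composed segments}\label{sec:geometry}

Invertible maps $R_k$ on $\cB_k$, with $R_0=R_N=1$, give a change of bond coordinates
\begin{align*}
A_k\mapsto R_kA_kR_{k-1}^{-1},
\qquad
S_{kj}\mapsto R_kS_{kj}R_j^{-1}.
\end{align*}
It leaves $M$ unchanged. For an integer $\Gamma\ge1$, call a representation \emph{$\Gamma$-bounded} if
\begin{align}
\|S_{kj}\|\le\sqrt{\gamma_j\gamma_k}
\quad(0\le j\le k\le N),
\qquad
\gamma_0=\gamma_N=1,\quad\gamma_1=\cdots=\gamma_{N-1}=\Gamma.
\label{eq:bounded}
\end{align}

\subsection{Equivalent bond coordinates}

\begin{theorem}[Coordinates that bound every segment]\label{thm:coordinates}
Every minimal representation of an MPO with $0<\|M\|\le1$ becomes $D$-bounded after a change of bond coordinates.
\end{theorem}

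See \Cref{app:coordinates} for the proof.

The coordinates come from Gram matrices of the prefix operators $X_\alpha$. For a Hermitian operator $\sigma$ on the first $k$ sites, set
\begin{align}
Q_k(\sigma)_{\alpha\beta}=\Tr(X_\alpha\sigma X_\beta^*),
\qquad
\cQ_k=\{Q_k(\sigma):\sigma\text{ is a density matrix}\}.
\label{eq:gram}
\end{align}
At the ends, $\cQ_0=\{1\}$ and $Q_N(\sigma)=\Tr(M\sigma M^*)$. We take $R_k=G_k^{-1/2}$, where $G_k$ has the largest determinant in $\cQ_k$. The usual canonical form takes $\sigma$ maximally mixed. That choice gives very little weight to bond directions reached by few inputs, whereas a circuit must be correct on those inputs too.

\paragraph{Segment norms versus products of norms.}
\Cref{thm:coordinates} has no analogue for the separated product \eqref{eq:separated}. \Cref{prop:separation} gives an MPU with $D=2$ for which that product is at least $2^{N/4}$ in every representation. A general construction must therefore use the segments as composed maps.

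\subsection{Computing the coordinates of a unitary}

Optimization over $\cQ_k$ involves states on $k$ sites. For a unitary we can replace $\cQ_k$ by a larger set with a small description:
\begin{align*}
\cA_k=\{Q_k(\sigma):\sigma=\sigma^*,\ \Tr\sigma=1\},
\qquad
\widetilde\cQ_k=\{Q\in\cA_k:Q\succeq0\}.
\end{align*}
Positivity is now required of the Gram matrix only.

\begin{theorem}[Efficient coordinates for an MPU]\label{thm:compute}
Given a minimal representation of an MPU, the affine spaces $\cA_k$ can be computed with $N\poly(d,D)$ arithmetic operations. At most $32D\ln(1/\smin)$ Newton updates at each cut then give coordinates in which the representation is $2D$-bounded. Each update consists of linear algebra in dimension at most $D^2$.
\end{theorem}

See \Cref{app:compute} for the proof. The count assumes exact arithmetic. This classical step is the only place where $\smin$ enters our bounds.

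\section{Circuits from segment norms}\label{sec:circuits}

We first convert \eqref{eq:bounded} into a block encoding. Its normalization is constant, so a constant number of amplification rounds suffices when $M$ is unitary.

\subsection{Block encodings}

\begin{theorem}[Block encoding from bounded segments]\label{thm:block}
Let $M$ have a $\Gamma$-bounded representation with bond dimension at most $D$. For $0<c\le1/25$ and $0<\eta\le1/2$, there is a circuit $V$ of depth $O(N\Gamma d^2D^2\log(1/\eta))$ such that
\begin{align*}
\|J^*VJ-cM\|\le\eta.
\end{align*}
By \Cref{thm:coordinates}, this applies with $\Gamma=D$ to $M/\|M\|$ for every nonzero MPO $M$.
\end{theorem}

See \Cref{app:block} for the proof.

The circuit inverts the recurrence $f_k=A_kf_{k-1}$ after two rescalings. Normalizing each equation removes any separate dependence on $\|A_k\|$. Weighting the two ends makes the block that contains $M$ comparable in size to the bound on the whole inverse.

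\subsection{Unitaries}

\begin{theorem}[Linear depth for every MPU]\label{thm:main}
Let $U$ be an MPU on $N$ sites of dimension $d$, with bond dimension at most $D$, and let $0<\eps\le1/2$. There is a circuit that implements $U$ with error $\eps$, has depth
\begin{align}
O\bigl(Nd^2D^3\log(1/\eps)\bigr),
\label{eq:depth}
\end{align}
and uses $O(N^2d^2D^3\log(1/\eps))$ gates and $\lceil\log_2D\rceil+6$ ancillas per cell.
\end{theorem}

\begin{corollary}[Unitaries close to an MPO]\label{cor:robust}
Let $U$ be any unitary with $\|U-M\|\le\delta<1$ for an MPO $M$ of bond dimension at most $D$. Then a circuit with the resources in \Cref{thm:main} implements $U$ with error $\eps+O(\delta)$.
\end{corollary}

Both statements are proved in \Cref{app:main}.

\paragraph{Dependence on the length.}
The factor $N$ in \eqref{eq:depth} is necessary. Let $U$ be the controlled-$Z$ gate between the first and last qubits, which has $D=2$. With the last qubit in state $\ket+$, its output is $\ket+$ or $\ket-$ according to the value of the first. In a circuit of depth less than $N-1$, that output does not depend on the first qubit. Such a circuit cannot have error at most $1/2$.

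\subsection{Exact implementation}

\begin{theorem}[Exact circuits without a condition number]\label{thm:exact}
Every MPU with bond dimension at most $D$, where $D\ge2$, is implemented with error zero by a circuit of depth $N^{\log_2(2D-1)}\poly(d,D)$.
\end{theorem}

See \Cref{app:exact} for the proof.

If some cut has Schmidt rank $D$, then $\smin\le D^{-1/2}$. The bound on $\beta$ in \eqref{eq:previous} is then at least $1+\log_2D$. \Cref{thm:exact} stays below this exponent for every Schmidt spectrum.

\section{Discussion and conclusion}

Bond dimension controls the circuit complexity of a unitary on a chain, as it does for a state. Gram matrices of bounded leverage bound all composed segments, and matrix inversion turns these bounds into circuits whose depth is optimal in $N$.

Two limitations remain. When $D$ grows with $N$, our polynomial circuits are approximate, with logarithmic cost in the precision. For an MPO that is not unitary, including the one in \Cref{cor:robust}, we prove that suitable coordinates exist but give no efficient way to find them.

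We do not know the optimal power of $D$, or whether the number of gates can be made nearly linear in $N$.

\section*{AI Disclosure}
This manuscript, including its proofs, was written by an AI system. It reports no data or experiments.

\appendix

\section{Core proofs}

We construct the bond coordinates first, then the block encoding, and finally the approximate and exact circuits. \Cref{app:separation} treats the separated product.

\subsection{Published results used in the proofs}

\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em,itemsep=.2em]
\item\label{f:qsvt}
\emph{Singular value transformation} \citep[Theorem~17 and Corollary~18 of the full version]{Gilyen2019}.
Let $W$ be a unitary with $a$ flag qubits and $B=\bra{0^a}W\ket{0^a}$. Let $p$ be a real odd polynomial of degree $n$ with $|p|\le1$ on $[-1,1]$. With one more flag qubit, there is a unitary $W_p$ such that $\bra{0^{a+1}}W_p\ket{0^{a+1}}=p[B]$. It is a product of $n$ factors $W$ or $W^*$ and $n+1$ unitaries that act only on the flags.

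\item\label{f:amp}
\emph{Oblivious amplitude amplification} \citep{BCCKS2014,Gilyen2019}.
Let $V$ be unitary, let $\Pi,\Pi'$ be orthogonal projectors, and let $m$ be odd. Put
\[
V_m=\bigl[-V(2\Pi-I)V^*(2\Pi'-I)\bigr]^{(m-1)/2}V.
\]
Then $\Pi'V_m\Pi=g_m[\Pi'V\Pi]$, where $g_m$ is the odd polynomial with $g_m(\sin\theta)=\sin m\theta$.

\item\label{f:synth}
\emph{Synthesis} \citep{Shende2006}.
Every unitary on $a$ consecutive qubits of a line is a product of $O(4^a)$ gates on single or adjacent qubits.
\end{enumerate}

\subsection{Bond coordinates}\label{app:coordinates}

For $j<k$ and an operator $\tau$ on sites $j+1,\ldots,k$, define the transfer map
\begin{align*}
\cT_{kj}^\tau(Q)=\Tr_{j+1,\ldots,k}\bigl[S_{kj}(Q\otimes\tau)S_{kj}^*\bigr].
\end{align*}
It takes matrices on $\cB_j$ to matrices on $\cB_k$. The Gram matrix $Q_k(\sigma)$ is the partial trace of $S_{k0}\sigma S_{k0}^*$ over the first $k$ sites. Since $S_{kj}$ does not act on the first $j$ sites, we may trace them out first and obtain
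\begin{align}
\cT_{kj}^\tau\bigl(Q_j(\sigma)\bigr)=Q_k(\sigma\otimes\tau).
\label{eq:transfer}
\end{align}
If $\tau$ is a density matrix, $\cT_{kj}^\tau$ also preserves positive semidefiniteness. It therefore maps $\cQ_j$ into $\cQ_k$ and $\widetilde\cQ_j$ into $\widetilde\cQ_k$.

\begin{lemma}[Bounded leverage bounds all segments]\label{lem:leverage}
Let $(\mathcal C_k)$ be either $(\cQ_k)$ or $(\widetilde\cQ_k)$, and assume $\mathcal C_N\subseteq[0,1]$. Let $\Gamma\ge D$. Suppose that for each $0<k<N$ there is a positive-definite $G_k\in\mathcal C_k$ with
\begin{align}
\Tr(G_k^{-1}Q)\le\Gamma\qquad\text{for all }Q\in\mathcal C_k.
\label{eq:leverage}
\end{align}
Then the coordinates $R_k=G_k^{-1/2}$ give a $\Gamma$-bounded representation.
\end{lemma}

\paragraph{Proof of \Cref{lem:leverage}.}
The change of coordinates replaces $Q_k(\sigma)$ by $R_kQ_k(\sigma)R_k^*$. In the new coordinates, $I\in\mathcal C_j$ for every $j<N$, and every member of $\mathcal C_k$ has trace at most $\gamma_k$. Fix $j<k$ and a unit vector $\phi$ on sites $j+1,\ldots,k$. With $\tau=\phi\phi^*$, the matrix $\cT_{kj}^\tau(I)$ lies in $\mathcal C_k$. Hence
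\begin{align}
\sum_{\alpha=1}^{D_j}\|S_{kj}(e_\alpha\otimes\phi)\|^2
=\Tr\cT_{kj}^\tau(I)\le\gamma_k.
\label{eq:columns}
\end{align}
In particular, each map $\phi\mapsto S_{kj}(e_\alpha\otimes\phi)$ has norm at most $\sqrt{\gamma_k}$. For an arbitrary vector $\xi=\sum_\alpha e_\alpha\otimes\phi_\alpha$, Cauchy--Schwarz gives
\begin{align*}
\|S_{kj}\xi\|\le\sqrt{\gamma_k}\sum_\alpha\|\phi_\alpha\|
\le\sqrt{D_j\gamma_k}\,\|\xi\|.
\end{align*}
Tensoring with the identity on the other sites preserves this norm bound, and $D_j\le\gamma_j$. The case $j=k$ of \eqref{eq:bounded} is immediate.\done

\paragraph{Proof of \Cref{thm:coordinates}.}
The assumption $\|M\|\le1$ gives $\cQ_N\subseteq[0,1]$. For $0<k<N$, the set $\cQ_k$ is compact and convex. For maximally mixed $\sigma$, the matrix $Q_k(\sigma)$ is positive definite because the $X_\alpha$ are linearly independent. A maximizer $G_k$ of the determinant on $\cQ_k$ is therefore positive definite. For $Q\in\cQ_k$, optimality gives
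\begin{align*}
0\ge\frac{d}{dt}\Big|_{t=0^+}\ln\det\bigl((1-t)G_k+tQ\bigr)
=\Tr(G_k^{-1}Q)-D_k.
\end{align*}
Thus \Cref{lem:leverage} applies with $\Gamma=D$.\done

\subsection{Computation for unitaries}\label{app:compute}

Proof of \Cref{thm:compute}.

\paragraph{The affine spaces.}
Products of density matrices span the Hermitian operators on a tensor product. If a real combination of such products has trace one, its coefficients sum to one. By \eqref{eq:transfer}, $\cA_k$ is therefore the affine hull of the matrices $\cT_{k,k-1}^\tau(Q)$, where $Q$ runs over an affine basis of $\cA_{k-1}$ and $\tau$ over an affine basis of the trace-one Hermitian $d\times d$ matrices. There are at most $d^2D^2$ such pairs. Starting from $\cA_0=\{1\}$, Gaussian elimination gives all the spaces in $N\poly(d,D)$ operations.

\paragraph{Compactness and a starting point.}
Unitarity gives $Q_N(\sigma)=\Tr\sigma$, so $\cA_N=\widetilde\cQ_N=\{1\}$. Fix $0<k<N$ and define
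\begin{align*}
P_{\beta\alpha}=d^{-(N-k)}\Tr(Y_\beta^*Y_\alpha).
\end{align*}
Minimality makes $P$ positive definite. For maximally mixed $\tau$ we have $\cT_{Nk}^\tau(Q)=\Tr(PQ)$, so \eqref{eq:transfer} yields
\begin{align}
\Tr(PQ)=1\qquad\text{for all }Q\in\cA_k.
\label{eq:normalization}
\end{align}
Consequently $\widetilde\cQ_k$ is compact, and $\det(PQ)\le1$ on it.

Start from the positive-definite matrix $G=Q_k(d^{-k}I)$. Let $x$ and $y$ be the matrices whose columns are the vectorizations of $d^{-k/2}X_\alpha$ and $d^{-(N-k)/2}Y_\alpha$. Then $G=x^\top\bar x$ and $P=y^*y$. The eigenvalues of $PG$ are the squared nonzero singular values of $yx^\top$, that is, the squared Schmidt coefficients of $d^{-N/2}M$ at this cut. Initially, therefore, $\det(PG)\ge\smin^{2D}$.

\paragraph{Newton updates.}
Given a positive-definite $G\in\cA_k$, consider the real linear space
\begin{align*}
\mathcal V=\{G^{-1/2}(Q-G)G^{-1/2}:Q\in\cA_k\}.
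\end{align*}
Let $\Delta$ be the Hilbert--Schmidt projection of $I$ onto $\mathcal V$, and put $\lambda=\|\Delta\|_{\mathrm{HS}}$. Then $\Tr Z=\Tr(\Delta Z)$ for $Z\in\mathcal V$. In particular, $\Tr\Delta=\lambda^2$.

If $\lambda>1/2$, replace $G$ by $G^{1/2}(I+\Delta/(4\lambda))G^{1/2}$. This matrix is positive definite and lies in $\cA_k$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/4$, the update increases $\ln\det G$ by at least $\lambda/4-1/16>1/16$. The two bounds on $\det(PG)$ allow at most $32D\ln(1/\smin)$ updates.

If $\lambda\le1/2$, stop. For $Q\in\widetilde\cQ_k$, put $B=G^{-1/2}QG^{-1/2}\succeq0$. Since $B-I\in\mathcal V$,
\begin{align*}
\Tr B-D_k=\Tr(\Delta B)-\lambda^2\le\tfrac12\Tr B.
\end{align*}
This gives \eqref{eq:leverage} with $\Gamma=2D$, and \Cref{lem:leverage} finishes the proof.\done

\subsection{Block encoding}\label{app:block}

Proof of \Cref{thm:block}.

Embed every bond space in a register $\cB$ of $\lceil\log_2D\rceil$ qubits, with $\cB_0$ and $\cB_N$ spanned by $\ket0$, and extend the tensors by zero. The bounds \eqref{eq:bounded} persist, and $S_{N0}=\ket0\bra0\otimes M$. Put $w=\sqrt{N\Gamma}$.

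\paragraph{A well-conditioned linear system.}
Set $E_0=w^{-1}I$ and $E_k=(I+A_kA_k^*)^{-1/2}$ for $1\le k\le N$. Set $F_k=1$ for $k<N$ and $F_N=w^{-1}$. On $\C^{N+1}\otimes\cB\otimes\cH$, let $L$ be the block matrix whose only nonzero blocks are
\begin{align}
L_{kk}=F_kE_k\quad(0\le k\le N),
\qquad
L_{k,k-1}=-E_kA_k\quad(1\le k\le N).
\label{eq:system}
\end{align}
Every block is a contraction. The blocks in row $k$ act only on $\cB$ and site $k$, and the block in row $0$ is a scalar.

We have $L=\operatorname{diag}(E_k)\,L_0\,\operatorname{diag}(F_k)$, where $L_0$ has diagonal blocks $I$ and subdiagonal blocks $-A_k$. Forward substitution gives $(L_0^{-1})_{kj}=S_{kj}$ for $k\ge j$. Hence $L^{-1}$ is block lower triangular, with
\begin{align}
(L^{-1})_{kj}=F_k^{-1}S_{kj}E_j^{-1},
\qquad
(L^{-1})_{N0}=w^2\ket0\bra0\otimes M.
\label{eq:corner}
\end{align}
For $1\le j\le k$, the identity $S_{kj}A_j=S_{k,j-1}$ gives
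\begin{align*}
\|S_{kj}E_j^{-1}\|^2
=\|S_{kj}S_{kj}^*+S_{k,j-1}S_{k,j-1}^*\|
\le2\Gamma\gamma_k.
\end{align*}
For $j=0$ we have $\|S_{k0}E_0^{-1}\|\le w\sqrt{\gamma_k}$. Thus $\|(L^{-1})_{kj}\|\le u_kv_j$, where
\begin{align*}
u=(\sqrt\Gamma,\ldots,\sqrt\Gamma,w),
\qquad
v=(w,\sqrt{2\Gamma},\ldots,\sqrt{2\Gamma}).
\end{align*}
These vectors have squared norms $2w^2$ and $3w^2$. The triangle inequality and Cauchy--Schwarz give
\begin{align}
\|L^{-1}\|\le\|u\|\,\|v\|\le3w^2.
\label{eq:condition}
\end{align}

\paragraph{Programs for a moving head.}
Consider a head with a position in $\{0,\ldots,N\}$ and an internal register $\mathcal I$. This register consists of $\cB$ and four flag qubits. Two of the flags form a selector $s\in\{0,1,2,3\}$. The state space is $\C^{N+1}\otimes\mathcal I\otimes\cH$.

Let $\mathsf P_1$ exchange positions $k-1$ and $k$ for all odd $k\le N$. Let $\mathsf P_2$ do the same for all even $k$ with $2\le k\le N$, and put $\mathsf P_0=\mathsf P_3=I$. We use two kinds of step:
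\begin{itemize}[leftmargin=1.35em,itemsep=.1em,topsep=.2em]
\item a \emph{coin} $\sum_k\ket k\bra k\otimes C_k$, where $C_k$ is a unitary on $\mathcal I$ and site $k$, and $C_0$ acts on $\mathcal I$ alone;
\item the \emph{move}, which applies $\mathsf P_s$ to the position when the selector equals $s$.
\end{itemize}
A \emph{program} is a product of steps. Its inverse is a program of the same length.

To compile a program, give each cell a presence qubit, a copy of $\mathcal I$ and a scratch qubit. This uses $\lceil\log_2D\rceil+6$ ancillas per cell. Encode $\ket k\otimes\xi$ by setting the presence qubit of cell $k$ to one, storing $\xi$ in that cell, and leaving all other ancillas zero. A coin applies each $C_k$ in its own cell, controlled on the presence qubit, and acts trivially on unused levels of the site. By \ref{f:synth}, this takes $O(d^2D^2)$ gates per cell, with all cells in parallel.

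The move takes one round for $s=1$ and one for $s=2$. For each pair of cells matched by $\mathsf P_s$, exchange their presence qubits and internal registers if either selector equals $s$. Empty cells have selector zero, so this acts correctly on encoded states. The condition is unchanged by the exchange. It can therefore be computed in a scratch qubit, used to control the swaps, and erased. Including routing, this takes $O(\log^2(dD))$ gates per pair.

Finally, flip the presence qubit of cell $0$ at the start and end of the circuit. The map $J$ then corresponds to $\psi\mapsto\ket0\otimes\ket0_{\mathcal I}\otimes\psi$, which we also denote by $J$. A program of $T$ steps becomes a circuit of depth $O(Td^2D^2)$ with $O(TNd^2D^2)$ gates.

\paragraph{Encoding the system in four steps.}
Define four contractions that are block diagonal in the position. The operator $B_0$ has blocks $L_{kk}$. The operator $B_1$ has block $L_{k,k-1}$ at each odd $k$, and $B_2$ has that block at each even $k\ge2$. Their other blocks vanish, and $B_3=0$. By \eqref{eq:system}, $L=\sum_{s=0}^3B_s\mathsf P_s$. Using the third flag, form the unitaries
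\begin{align*}
\widehat B_s=
\begin{pmatrix}
B_s&(I-B_sB_s^*)^{1/2}\\
(I-B_s^*B_s)^{1/2}&-B_s^*
\end{pmatrix}.
\end{align*}
Applying $\widehat B_s$ when the selector equals $s$ is a coin. Let $W$ consist of Hadamard gates on the selector, the move, this coin, and Hadamard gates again, in that order. Then
\begin{align*}
\bra{000}W\ket{000}=\tfrac14\sum_{s=0}^3B_s\mathsf P_s=L/4.
\end{align*}
By \eqref{eq:condition}, the singular values of $L/4$ lie in $[1/(12w^2),1]$.

\paragraph{A bounded polynomial for the inverse.}
Let $n=48w^2+1$, which is an odd integer. With the Chebyshev polynomial $T_n$, define the even polynomial $h(x)=(T_n(x)/(nx))^2$. For $x=\sin\theta$ it equals $(\sin n\theta/(n\sin\theta))^2$. Thus $0\le h\le1$ on $[-1,1]$, and $h\le1/16$ on $[1/(12w^2),1]$.

We claim that $1-h(x)\le n|x|$ on $[-1,1]$. This is clear for $|x|\ge1/n$. For $0<x<1/n$, we have $n\theta\le\pi nx/2$ and $\sqrt{h(x)}\ge\sin(n\theta)/(n\theta)\ge1-(n\theta)^2/6\ge0$. Hence $1-h(x)\le(n\theta)^2/3\le n^2x^2\le nx$. Evenness and continuity give the claim.

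For an integer $r\ge1$, set
\begin{align*}
q(x)=\sum_{r/2\le i\le r}\binom ri(1-h(x))^ih(x)^{r-i},
\qquad
p(x)=\frac{c\,q(x)}{4w^2x}.
\end{align*}
The value $q(x)$ is a binomial tail probability, so Markov's inequality gives $0\le q(x)\le2(1-h(x))\le2n|x|$. It follows that $p$ is a real odd polynomial of degree at most $2nr$, with $|p|\le cn/(2w^2)\le25c\le1$ on $[-1,1]$. On $[1/(12w^2),1]$ we have $0\le1-q\le2^rh^{r/2}\le2^{-r}$, and therefore
\begin{align}
\Bigl|p(x)-\frac{c}{4w^2x}\Bigr|\le3c\,2^{-r}\le2^{-r}.
\label{eq:polynomial}
\end{align}

\paragraph{Reading the corner block.}
Choose $r=\lceil\log_2(1/\eta)\rceil$ and apply \ref{f:qsvt} to $W^*$ and $p$, using the fourth flag. Unitaries on the flags are coins, so the result is a program of $O(N\Gamma\log(1/\eta))$ steps. Its block with all flags zero is $p[L^*/4]$. By \eqref{eq:polynomial} and the singular value decomposition of $L$,
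\begin{align*}
\bigl\|p[L^*/4]-cw^{-2}L^{-1}\bigr\|\le\eta.
\end{align*}
By \eqref{eq:corner}, the block from $\ket0\ket0_{\mathcal I}$ to $\ket N\ket0_{\mathcal I}$ is within $\eta$ of $cM$. Append $O(N)$ steps that map $\ket N\ket0_{\mathcal I}\psi$ to $J\psi$: set the selector alternately to $1$ and $2$ so that each move takes the head to the left, and reset it at the end. The resulting program $V$ satisfies $\|J^*VJ-cM\|\le\eta$. Compiling it proves the theorem.\done

\subsection{Removing postselection}\label{app:main}

Proof of \Cref{thm:main,cor:robust}.

Let $c=\sin(\pi/82)<1/25$ and $g=g_{41}$, so that $g(c)=1$. Suppose that $U$ is unitary and that a program $V$ has $Z=J^*VJ$ with $\|Z-cU\|\le\zeta$. The reflection $2JJ^*-I$ is a coin. Hence \ref{f:amp}, with $\Pi=\Pi'=JJ^*$, gives a program $V_{41}$ that is longer by a constant factor and satisfies $J^*V_{41}J=g[Z]$.

Both $Z$ and $cU$ are contractions, and $g[cU]=U$. Telescoping each monomial of $g$ gives an absolute constant $C$ with
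\begin{align*}
\|g[Z]-U\|\le C\zeta.
\end{align*}
The polynomial $1-g^2$ is nonnegative on $[-1,1]$ and vanishes at the interior point $c$, so its zero there has order at least two. After increasing $C$, we have $1-g(x)^2\le C^2(x-c)^2$ on $[0,1]$ and $C\ge1$. All singular values of $Z$ are within $\zeta$ of $c$. Therefore
\begin{align*}
\|(I-JJ^*)V_{41}J\|^2=\bigl\|I-g[Z]^*g[Z]\bigr\|\le C^2\zeta^2.
\end{align*}
Together these estimates give $\|V_{41}J-JU\|\le2C\zeta$.

For \Cref{thm:main}, take a $2D$-bounded representation of $U$ from \Cref{thm:compute}. The program of \Cref{app:block} with $\eta=\eps/(2C)$ has $O(ND\log(1/\eps))$ steps, and we may take $\zeta=\eta$. Compiling $V_{41}$ gives the stated resources.

For \Cref{cor:robust}, the nonzero MPO $M/(1+\delta)$ has norm at most one and is within $2\delta$ of $U$. Apply \Cref{thm:coordinates} to a minimal representation of it and use the same construction. Now $\zeta\le\eta+2c\delta$, so the error is at most $\eps+4Cc\delta$.\done

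\subsection{Exact circuits}\label{app:exact}

Proof of \Cref{thm:exact}.

\paragraph{Coordinates at the analytic center.}
Take a minimal representation of $U$. For $0<k<N$, the set $\widetilde\cQ_k$ is compact by \eqref{eq:normalization}. Let $G_k$ maximize the determinant on it. This matrix is positive definite, so it lies in the interior of $\widetilde\cQ_k$ relative to $\cA_k$. The derivative of $\ln\det$ then vanishes along $\cA_k$, which means that $\Tr(G_k^{-1}Q)=D_k$ for all $Q\in\cA_k$. Also $\cA_N=\{1\}$. In the coordinates $R_k=G_k^{-1/2}$, the sum in \eqref{eq:columns} is therefore exactly $D_k$. With a copy $\cB_j'$ of $\cB_j$, the map
\begin{align*}
K_{kj}\phi=D_k^{-1/2}\sum_{\alpha=1}^{D_j}e_\alpha\otimes S_{kj}(e_\alpha\otimes\phi)
\in\cB_j'\otimes\cB_k\otimes(\C^d)^{\otimes(k-j)}
\end{align*}
is an isometry for every $j<k$, and $K_{N0}=U$. Let $\Phi_j=D_j^{-1/2}\sum_\alpha e_\alpha\otimes e_\alpha\in\cB_j\otimes\cB_j'$. For $i<j<k$, the identity $S_{kj}S_{ji}=S_{ki}$ gives
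\begin{align}
\bra{\Phi_j}\bigl(K_{ji}\otimes K_{kj}\bigr)=D_j^{-1}K_{ki}.
\label{eq:merge}
\end{align}

\paragraph{Merging.}
We now follow the recursion of \citet{Styliaris2025b}. Put $m=2D-1$ and $a=\sin(\pi/(2m))$. Then $a\le1/D$: equality holds for $D=2$, and $\pi/(4D-2)\le1/D$ for $D\ge3$. Give cell $k\ge1$ registers for $\cB_{k-1}'$ and $\cB_k$, a tuning qubit and a scratch qubit. We construct a circuit on cells $i+1,\ldots,k$ that applies $K_{ki}$ and leaves every ancilla zero except the two outer bond registers. For one cell, \ref{f:synth} suffices.

For a longer interval, let $j$ be a midpoint and run the circuits for $K_{ji}$ and $K_{kj}$ in parallel. Apply a unitary on the two middle bond registers that takes $\Phi_j$ to the zero state. Rotate the tuning qubit of cell $j$ so that its amplitude on zero is $aD_j\le1$. Call this circuit $V$.

Let $\Pi$ test that all bond registers and tuning qubits of the interval are zero. Let $\Pi'$ be the same test without the two outer bond registers. By \eqref{eq:merge}, $\Pi'V\Pi$ equals $aK_{ki}$ on the range of $\Pi$. Since $g_m(a)=1$, \ref{f:amp} shows that $\Pi'V_m\Pi$ equals $K_{ki}$ there. This map is an isometry, so the output of $V_m$ has no component outside the range of $\Pi'$. Thus $V_m$ is the required circuit.

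On $\ell$ cells, either reflection has depth $\ell\poly(d,D)$: compute the running conjunction of the tests in the scratch qubits, apply a sign, and erase the conjunction. The depth therefore satisfies
\begin{align*}
T(1)\le\poly(d,D),
\qquad
T(\ell)\le m\,T(\lceil\ell/2\rceil)+\ell\poly(d,D).
\end{align*}
Since $m\ge3$, we obtain $T(N)\le m^{\lceil\log_2N\rceil}\poly(d,D)\le N^{\log_2m}\poly(d,D)$.\done

\section{Why the product of tensor norms cannot be used}\label{app:separation}

The infimum of the separated product over all representations is a Haagerup tensor norm. The standard way to bound such a norm from below is to insert contractions between the factors.

\begin{proposition}[An exponential product in every representation]\label{prop:separation}
Let $N$ be even, and let $U$ apply a controlled-$Z$ gate to each pair of qubits $(2i-1,2i)$. Then $U$ is an MPU with $D=2$. Every representation \eqref{eq:mpo} of $U$, with any bond dimension, satisfies $\prod_k\|A_k\|\ge2^{N/4}$.
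\end{proposition}

\paragraph{Proof of \Cref{prop:separation}.}
The gate is $\ket0\bra0\otimes I+\ket1\bra1\otimes Z$, with $Z$ the Pauli matrix, which gives $D=2$. Let $H$ be the Hadamard gate and define a linear map by
\begin{align*}
\Lambda(O_1\otimes\cdots\otimes O_N)=\bigotimes_{i=1}^{N/2}O_{2i}HO_{2i-1}.
\end{align*}
For any representation, $\Lambda(U)$ is obtained by applying $A_{2i-1}$, $H$ and $A_{2i}$ in turn to the bond and the $i$th of $N/2$ qubits, for $i=1,\ldots,N/2$. Hence $\|\Lambda(U)\|\le\prod_k\|A_k\|$. On the other hand, each pair contributes the factor
\begin{align*}
H\ket0\bra0+ZH\ket1\bra1=\ket+\bigl(\bra0+\bra1\bigr),
\end{align*}
which has norm $\sqrt2$. Thus $\|\Lambda(U)\|=2^{N/4}$.\done

\end{document}
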